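# Asynchronous Adaptation and Learning over Data-Dependent Networks: Sharp Stability and Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-square stability theorem of Zhao and Sayed for asynchronous diffusion requires the combination weights to be independent of the data. We remove this requirement without strengthening the conditions on the costs or the gradient noise. The weights may react to all past and present iterates, and their dependence is measured by a total-variation parameter $\varepsilon\in[0,1]$. We obtain a topology-free stability condition and an error bound that contain the earlier guarantee at $\varepsilon=0$. For constant step-sizes, both are optimal up to absolute constants, simultaneously in the step-size, in $\varepsilon$, and in the number $N$ of agents. The accuracy guaranteed for independent weights survives, up to a constant factor, if and only if $\varepsilon N$ is at most of the order of the step-size. For fixed $\varepsilon>0$ and small step-sizes, both the worst-case error and the onset of instability are governed by $\varepsilon N(1+\log\min\{N,1/\varepsilon\})$. For unrestricted weights we find the exact threshold and the exact worst-case error.

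## I. Introduction

Diffusion strategies let a network learn from streaming data by alternating local stochastic-gradient steps with averaging among neighbors. Zhao and Sayed [1] proved that these strategies tolerate random step-sizes, link failures, and topologies. A condition on two moments of the step-sizes ensures mean-square stability on every topology, and the steady-state mean-square-deviation (MSD) is of the order of the step-size. Their model takes the combination matrix to be independent of all other random variables. This excludes weights that are learned from the data [8], and mobile networks whose links depend on where the agents' estimates have led them [9]. The restriction matters because a network that sees the iterates can retain some noise realizations and discard others, so that zero-mean noise produces a drift.

The analysis has since been refined in several directions. The survey [2] collects the asynchronous theory. The works [3], [4] allow local updates and dependence between step-sizes and weights. Rates for heterogeneous costs and changing topologies appear in [5], and finer descriptions of the network effect in [6], [7]. In all these works the topology is generated without reference to the iterates.

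State-dependent communication is studied in [10]–[12], where convergence is proved for decaying step-sizes. In particular, [11] identifies the role of double stochasticity in the mean, and [10] shows that with a constant step-size, agents with conflicting costs can lose contact and diverge. Error floors and breakdown points are also known for servers that aggregate gradients from Byzantine workers [13]–[15]. To our knowledge, the cost of data-dependent weights under non-vanishing step-sizes has not been determined, even when all agents are honest and share a minimizer.

This article addresses the following questions:

1. Is there still a topology-free stability condition when the weights depend on the data?
2. How much dependence can be tolerated before the accuracy guaranteed in [1] is lost?
3. Can a smaller step-size compensate for stronger dependence?
4. Are the resulting conditions and bounds the best possible?

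Theorem 1 answers the first question. Together with the converse results in Theorems 2 and 3, it answers the other three. The body of the paper states and interprets the results, and the longer proofs are in the appendices.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm, $\mathbb 1$ for the all-ones vector, $x_+=\max\{x,0\}$, and $\log^+x=\log\max\{x,1\}$. Logarithms are natural. A left-stochastic matrix is nonnegative and has unit column sums.

## II. Preliminaries

A network of $N$ agents seeks the minimizer of $\sum_{k=1}^NJ_k(w)$ over $w\in\mathbb R^M$.

**Assumption 1 (Costs).** The costs are twice differentiable, have a common minimizer $w^o$, and satisfy
$$0<\lambda_{k,\min}I\le\nabla^2J_k(w)\le\lambda_{k,\max}I.\tag{1}$$

The complex formulation of [1] is included. Identify $\mathbb C^M$ with $\mathbb R^{2M}$. The conjugate gradient of $J_k$ then becomes the real gradient of $J_k/2$, and the complex Hessian of $J_k$ has the same eigenvalues as the real Hessian of $J_k/2$.

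## III. Asynchronous Diffusion Networks

### A. Networks with Independent Weights

Starting from deterministic vectors $w_{k,0}$, the agents compute, for $i\ge1$,
$$\psi_{k,i}=w_{k,i-1}-\mu_k(i)\big[\nabla J_k(w_{k,i-1})+v_{k,i}\big],\qquad
w_{k,i}=\sum_{\ell=1}^Na_{\ell k}(i)\,\psi_{\ell,i},\tag{2}$$
where $A_i=[a_{\ell k}(i)]$ is random and left-stochastic. The errors are $\tilde w_{k,i}=w^o-w_{k,i}$ and $\tilde\psi_{k,i}=w^o-\psi_{k,i}$.

We use $\sigma$-fields $\mathbb F_{i-1}\subseteq\mathbb G_i\subseteq\mathbb F_i$. The step-sizes and noises of iteration $i$ are $\mathbb G_i$-measurable, and $A_i$ is $\mathbb F_i$-measurable. Thus $\mathbb G_i$ contains everything that precedes the $i$-th combination step.

**Assumption 2 (Noise and step-sizes).** For some $\alpha,\sigma_v^2\ge0$,
$$\mathbb E[v_{k,i}\mid\mathbb F_{i-1}]=0,\qquad
\mathbb E[\|v_{k,i}\|^2\mid\mathbb F_{i-1}]\le\alpha\|\tilde w_{k,i-1}\|^2+\sigma_v^2.\tag{3}$$
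The step-size $\mu_k(i)\ge0$ is independent of the pair $(\mathbb F_{i-1},v_{k,i})$. It has mean $\bar\mu_k>0$, variance $c_{\mu,k}$, and second moment $\theta_k=\bar\mu_k^2+c_{\mu,k}$.

Theorem 1 of [1] assumes in addition that $A_i$ is independent of $\mathbb G_i$. It states that
$$\frac{\theta_k}{\bar\mu_k}<\frac{\lambda_{k,\min}}{\alpha+\lambda_{k,\max}^2}\quad\text{for all }k\tag{4}$$
implies
$$\limsup_{i\to\infty}\max_k\mathbb E\|\tilde w_{k,i}\|^2\le
\frac{\max_k\bar\mu_k}{\min_k\bar\mu_k}\cdot\frac{\sigma_v^2\,\nu_o}{\min_k\lambda_{k,\min}},\qquad \nu_o=\max_k\frac{\theta_k}{\bar\mu_k}.\tag{5}$$

### B. Networks with Data-Dependent Weights

We drop independence and work with the conditional mean $[\hat a_{\ell k}(i)]=\mathbb E[A_i\mid\mathbb G_i]$. Two settings are treated together. Each pairs a parameter $\varepsilon\in[0,1]$ with a measure $\langle x\rangle$ of the size of a nonnegative random vector $x\in\mathbb R^N$.

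1. *Individual setting.* Here $\langle x\rangle=\max_k\mathbb Ex_k$. There are deterministic left-stochastic matrices $[\bar a_{\ell k}(i)]$ such that, almost surely,
$$\frac12\sum_\ell|\hat a_{\ell k}(i)-\bar a_{\ell k}(i)|\le\varepsilon\quad\text{for all }k,i.\tag{6}$$

2. *Network setting.* Here $\langle x\rangle=\frac1N\sum_k\mathbb Ex_k$ and, almost surely,
$$\frac1{2N}\sum_\ell\Big|\sum_k\hat a_{\ell k}(i)-1\Big|\le\varepsilon\quad\text{for all }i.\tag{7}$$

In either setting, $\mathrm{MSD}(i)=\langle(\|\tilde w_{k,i}\|^2)_k\rangle$.

Every sequence of weights satisfies (6) and (7) with $\varepsilon=1$. The model of [1] satisfies (6) with $\varepsilon=0$. Doubly-stochastic weights satisfy (7) with $\varepsilon=0$, however they depend on the data. No connectivity is assumed.

### C. Properties of the Model

Define
$$\begin{gathered}
\beta=\max_k\ \max_{\lambda\in\{\lambda_{k,\min},\lambda_{k,\max}\}}\big\{1-2\bar\mu_k\lambda+\theta_k(\lambda^2+\alpha)\big\},\qquad \Delta=1-\beta\le1,\\
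\theta=\max_k\theta_k,\qquad \omega=\max_k\{\alpha\theta_k+c_{\mu,k}\hat\lambda_k^2\}.
\end{gathered}\tag{8}$$
Here $\hat\lambda_k=\lambda_{k,\min}$ if agent $k$'s step-size never exceeds $2/(\lambda_{k,\min}+\lambda_{k,\max})$, and $\hat\lambda_k=\lambda_{k,\max}$ otherwise. The number $\Delta$ measures the contraction of an adaptation step, and $\omega$ measures its relative fluctuation.

**Lemma 1 (Combination step).** For every nonnegative $\mathbb G_i$-measurable vector $x$,
$$\langle A_i^{\mathsf T}x\rangle\le\langle x\rangle+\varepsilon\,\mathbb E\max_kx_k\le(1+\varepsilon N)\langle x\rangle.\tag{9}$$

*Proof.* If two probability vectors satisfy $\frac12\sum_\ell|\pi_\ell-\pi'_\ell|\le\varepsilon$, then $\sum_\ell\pi_\ell x_\ell\le\sum_\ell\pi'_\ell x_\ell+\varepsilon\max_\ell x_\ell$. Condition on $\mathbb G_i$ and apply this to the vectors compared in (6) or (7). The second inequality follows from $\mathbb E\sum_kx_k\le N\langle x\rangle$. ∎

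**Lemma 2 (Adaptation step).** Let $\xi>0$ be $\mathbb F_{i-1}$-measurable with $\xi\ge\beta\|\tilde w_{k,i-1}\|^2+\theta\sigma_v^2$. There is a $\mathbb G_i$-measurable $R\ge0$ such that $\|\tilde\psi_{k,i}\|^2\le\xi R$ and
$$\mathbb E[R\mid\mathbb F_{i-1}]=1,\qquad
\mathbb E[(\sqrt R-1)^2\mid\mathbb F_{i-1}]\le\frac{4(\omega\|\tilde w_{k,i-1}\|^2+\theta\sigma_v^2)}{\xi}.\tag{10}$$

*Proof.* See Appendix A. ∎

### D. Two Network Models

*1) Data-dependent link failures.* In the Bernoulli model of [1], the link from $\ell$ to $k$ carries a nominal weight $a_{\ell k}$ when it works. Otherwise that weight is added to the self-weight of $k$. Suppose now that the link works with a conditional probability $\pi_{\ell k}(i)$ that is an arbitrary function of the data. If each $\pi_{\ell k}(i)$ stays within $\delta$ of a constant, then (6) holds with $\varepsilon=\delta$. If instead the nominal weights are symmetric and $|\pi_{\ell k}(i)-\pi_{k\ell}(i)|\le\delta$, then (7) holds with $\varepsilon=\delta/2$.

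*2) Blended rules.* Let $A_i'$ be independent of $\mathbb G_i$, and let $A_i''$ be produced by any adaptive combination rule. Then $A_i=(1-\varepsilon)A_i'+\varepsilon A_i''$ satisfies (6). The same holds if an independent coin selects $A_i''$ with probability $\varepsilon$ and $A_i'$ otherwise.

## IV. Main Results

The effect of dependence is described by three nonincreasing functions of $t>0$:
$$L(t)=1+\log^+\frac{\min\{1,\varepsilon N\}}{\max\{\varepsilon,t\}},\qquad
\Gamma(t)=\varepsilon NL(t),\qquad
\Phi(t)=\varepsilon N+\Gamma(t)\min\Big\{1,\frac\varepsilon t\Big\}.\tag{11}$$

The conclusions are simplest for a common constant step-size $\mu$, with $\lambda_{k,\min}=\lambda$, $\mu\lambda_{k,\max}\le1$, and $t=\mu\lambda\le1/2$. We call this the *constant-step case*.

In this case, Theorems 1 and 2 show that stability is decided by the ratio $\alpha(t+\Gamma(t))/\lambda^2$. When it is below one absolute constant, every admissible network is stable. When it is above another, some admissible network diverges. In the stable range,
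$$\sup\ \limsup_{i\to\infty}\mathrm{MSD}(i)\ \asymp\ \frac{\sigma_v^2}{\lambda^2}\big(t+\Phi(t)\big).\tag{12}$$
The supremum runs over all admissible costs, noises, and weights, and $\asymp$ hides only absolute constants.

The term $t\sigma_v^2/\lambda^2$ is the bound (5). By (11) and (12), this accuracy is retained up to a constant factor if and only if $\varepsilon N=O(\mu\lambda)$.

For $t\le\varepsilon$, on the other hand, both $\Gamma(t)$ and $t+\Phi(t)$ are of the order of
$$\Gamma_0=\varepsilon N\big(1+\log\min\{N,1/\varepsilon\}\big),\tag{13}$$
which does not involve $\mu$. Reducing the step-size then cannot bring the worst-case error below the order $\Gamma_0\sigma_v^2/\lambda^2$. Nor can it restore stability when $\alpha\Gamma_0/\lambda^2$ is large. The logarithm counts the time scales between $\max\{1,1/(\varepsilon N)\}$, when an outlying iterate can first be copied, and $1/\varepsilon$, when most agents can have copied it.

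## V. Mean-Square Stability

### A. Condition for Mean-Square Stability

**Theorem 1 (Stability under data-dependent weights).** There is an absolute constant $C$ with the following property. Let Assumptions 1 and 2 hold, in either the individual or the network setting. Suppose that $\Delta>0$, and that either $\varepsilon N\le\Delta/4$ or
$$\boxed{C\,\Gamma(\Delta)\,\omega\le\Delta^2.}\tag{14}$$
Then
$$\boxed{\limsup_{i\to\infty}\mathrm{MSD}(i)\le\frac{\theta\sigma_v^2}{\Delta}\left(1+\frac{C\,\Phi(\Delta)}{\Delta}\right).}\tag{15}$$
Moreover, $\mathrm{MSD}(i)$ exceeds the right-hand side by at most $O((1+\Delta/4)^{-i})$.

*Proof.* See Appendix B. The argument gives $C=10^8$, and we have not tried to optimize this value. ∎

The transient bound in the proof is affine in $\max_k\|\tilde w_{k,0}\|^2$. Square-integrable random initial iterates are therefore covered by conditioning on $\mathbb F_0$.

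At $\varepsilon=0$, the only requirement is $\Delta>0$, that is,
$$\frac{\theta_k}{\bar\mu_k}<\min_{\lambda\in\{\lambda_{k,\min},\lambda_{k,\max}\}}\frac{2\lambda}{\alpha+\lambda^2}\quad\text{for all }k.\tag{16}$$
Condition (4) implies $\Delta\ge\min_k\bar\mu_k\cdot\min_k\lambda_{k,\min}$, and $\theta\le\nu_o\max_k\bar\mu_k$ always holds. Hence (15) contains (5).

The range (16) is at least twice as wide as (4), and it is $2\lambda_{k,\max}/\lambda_{k,\min}$ times as wide when $\alpha=0$. It cannot be enlarged. If it fails for some $k$ and $\lambda$, an isolated agent with cost $\lambda w^2/2$ and noise $\pm(\alpha w^2+\sigma_v^2)^{1/2}$ has unbounded MSD whenever $\sigma_v>0$.

This sharpening at $\varepsilon=0$ is elementary. The substance of the theorem is the range $\varepsilon N\gg\Delta$. Combining Lemma 1 with the Jensen argument of [1] gives only
$$\mathrm{MSD}(i)\le(1+\varepsilon N)\big(\beta\,\mathrm{MSD}(i-1)+\theta\sigma_v^2\big).\tag{17}$$
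For any fixed $\varepsilon>0$, this recursion ceases to contract as the step-sizes shrink. Appendix B uses in addition the fact that errors can separate from one another only at the rate allowed by (10).

### B. Conditions for Constant and Bernoulli Step-Sizes

In the constant-step case, $\omega=\alpha\mu^2$ and $\Delta=2t-t^2-\alpha\mu^2$. Thus $\Delta\ge t$ when $\alpha t\le\lambda^2/2$, and Theorem 1 gives
$$C\alpha\big(t+\Gamma(t)\big)\le\lambda^2\quad\Longrightarrow\quad
\limsup_{i\to\infty}\mathrm{MSD}(i)\le\frac{\sigma_v^2}{\lambda^2}\big(t+C\Phi(t)\big).\tag{18}$$

Suppose instead that each agent uses the step-size $\mu$ with probability $q$ and zero otherwise, where $\mu(\lambda^2+\alpha)\le\lambda$. Then $\Delta\ge qt$. The network is stable if $C\Gamma(qt)(\alpha+(1-q)\lambda^2)\le q\lambda^2$, and its limiting MSD is at most $(t+C\Phi(qt)/q)\sigma_v^2/\lambda^2$.

### C. Optimality of the Conditions

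**Theorem 2 (Converse).** There are absolute constants $c,C'>0$ such that the following holds for all $N\ge2$, $\varepsilon\in[0,1]$, and $t=\mu\lambda\in(0,1/2]$. Let all agents have the scalar cost $\lambda w^2/2$ and the step-size $\mu$.

(a) Some network satisfying (3) with $\alpha=0$ has
$$\limsup_{i\to\infty}\mathrm{MSD}(i)\ge c\,\frac{\sigma_v^2}{\lambda^2}\big(t+\Phi(t)\big).$$

(b) If $\alpha(t+\Gamma(t))\ge C'\lambda^2$, then some network satisfying (3) with $\sigma_v=0$ has exponentially growing MSD.

These networks satisfy both (6) and (7), all their agents have the same MSD, and the law of $A_i$ does not depend on $i$. Given $\mathbb F_{i-1}$, the variables $A_i,v_{1,i},\dots,v_{N,i}$ are mutually independent.

*Proof.* See Appendix C. ∎

Theorem 2 and (18) establish (12). The last sentence of the theorem shows that dependence on the past alone causes the full loss. At the endpoint $\varepsilon=1$, the constants can also be identified.

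**Theorem 3 (Unrestricted weights).** Consider the constant-step case with $N\ge2$ and arbitrary left-stochastic weights. If $(N-1)\alpha<\lambda^2$, then
$$\limsup_{i\to\infty}\mathbb E\max_k\|\tilde w_{k,i}\|^2\le\frac{(N-1)\sigma_v^2}{\lambda^2-(N-1)\alpha},\tag{19}$$
and in some network the MSD of every agent converges to this value. If $(N-1)\alpha\ge\lambda^2$ and $\sigma_v>0$, then in some network the MSD of every agent diverges.

*Proof.* See Appendix D. ∎

## VI. Conclusion

We extended the stability theorem of [1] to combination weights that depend on the data. For constant step-sizes, we determined the stability threshold and the worst-case error up to absolute constants, at every level of dependence. The results give a design rule: any adaptive combination rule can be blended into an independent one with weight $O(\mu\lambda/N)$ at the cost of a constant factor in the guarantee. No larger order is safe for all rules.

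The converse results are worst-case statements. They do not exclude better behavior on a given sparse graph or for a given rule. We also do not claim that the dependence on the step-size variance in (14) is optimal.

## Appendix A: Proof of Lemma 2

Condition on $\mathbb F_{i-1}$ and omit the indices of the random variables. By the mean-value theorem, $\tilde\psi=m+\mu v$ with $m=(I-\mu H)\tilde w$. The matrix $H$ is $\mathbb F_{i-1}$-measurable and symmetric, with eigenvalues in $[\lambda_{k,\min},\lambda_{k,\max}]$.

Set $s(\mu)=(1-\mu\lambda_{k,\min})\|\tilde w\|$ in the first case of the definition of $\hat\lambda_k$, and $s(\mu)=\|m\|$ in the second. In both cases $s(\mu)\ge\|m\|$, and $s$ is Lipschitz with constant $\hat\lambda_k\|\tilde w\|$. Since $1-2\bar\mu_k\lambda+\theta_k\lambda^2$ is convex in $\lambda$, we also have $\mathbb Es(\mu)^2\le(\beta-\alpha\theta_k)\|\tilde w\|^2$.

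Let $r$ be the norm of the vector $\big(m+\mu v,\sqrt{s(\mu)^2-\|m\|^2}\big)$. Then $r\ge\|\tilde\psi\|$ and $|r-s(\mu)|\le\mu\|v\|$. Assumption 2 gives
$$\mathbb Er^2=\mathbb Es(\mu)^2+\theta_k\mathbb E\|v\|^2\le\xi,\qquad
\operatorname{Var}r\le\mathbb E(r-s(\bar\mu_k))^2\le2(\omega\|\tilde w\|^2+\theta\sigma_v^2).$$

Define $R$ by $\xi R=r^2+\xi-\mathbb Er^2$. Then $\xi R\ge\|\tilde\psi\|^2$ and $\mathbb ER=1$. Since $\sqrt{\xi R}$ is a 1-Lipschitz function of $r$, we have $\xi\operatorname{Var}\sqrt R\le\operatorname{Var}r$. Finally,
$$\mathbb E(\sqrt R-1)^2=2(1-\mathbb E\sqrt R)\le2\big(1-(\mathbb E\sqrt R)^2\big)=2\operatorname{Var}\sqrt R.\qquad∎$$

## Appendix B: Proof of Theorem 1

Put $g=\Delta/4$. If $\varepsilon N\le g$, recursion (17) contracts by a factor at most $1-3g$. Its fixed point is at most
$$\frac{\theta\sigma_v^2}{\Delta}\cdot\frac{1+\varepsilon N/\Delta}{1-\varepsilon N/\Delta}\le\frac{\theta\sigma_v^2}{\Delta}\Big(1+\frac{3\varepsilon N}{\Delta}\Big),$$
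which proves the theorem in this case.

Assume from now on that $\varepsilon N>g$. Write $L,\Gamma,\Phi$ for the values of (11) at $\Delta$, and set
$$\rho=\frac1{(1+g)^2},\quad b=\frac g{512\,\Gamma},\quad h=\frac{bg}8,\quad
\eta=\frac{2\varepsilon N}{1+2\varepsilon N},\quad\Lambda=\frac8h+\frac{160N}g.$$
Then $\rho^2\ge\max\{\beta,2/5\}$, $b\le1/512$, $\eta b\le g/256$, and $\varepsilon\Lambda\ge160$. Condition (14) gives $10\omega\le h$.

We dominate the squared errors by a linear recursion, and split its solution into a part below a common barrier and an overflow. The first part is controlled by the first inequality in (9). The overflow is drained into the barrier quickly enough to offset the factor $1+\varepsilon N$.

### A. A Linear Majorant

Fix $E_0>\max_k\|\tilde w_{k,0}\|^2$ and let
$$\tau_i=3\theta\sigma_v^2\rho^{-i}+E_0(1+g)^i,$$
so that $\tau_i\ge(1+g)\tau_{i-1}$. Define $z_{k,0}=\tau_0$ and
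$$z_{k,i}=\tau_i+\sum_\ell a_{\ell k}(i)\,\rho R_{\ell,i}\,z_{\ell,i-1},$$
where $R_{k,i}$ is given by Lemma 2 with $\xi=\rho^{i+1}z_{k,i-1}$. We claim that
$$\rho^iz_{k,i}\ge\|\tilde w_{k,i}\|^2+3\theta\sigma_v^2.\tag{20}$$
This holds at $i=0$. If it holds at $i-1$, then $\xi$ is admissible in Lemma 2, and Jensen's inequality gives (20) at $i$. Moreover, (10) and (20) yield
$$\mathbb E[(\sqrt{R_{k,i}}-1)^2\mid\mathbb F_{i-1}]\le\frac{4\omega}{\rho^2}+\frac{4\tau_{i-1}}{3\rho^2z_{k,i-1}}\le h+\frac{4\tau_{i-1}}{z_{k,i-1}}.\tag{21}$$

### B. Splitting at a Barrier

Start from $y_{k,0}=\tau_0$, $u_{k,0}=0$, and $Q_0=\Lambda\tau_0$. For $i\ge1$, define
$$\begin{aligned}
y'_{k,i}&=\min\{\rho R_{k,i}y_{k,i-1},\,Q_{i-1}\},\\
u'_{k,i}&=\rho R_{k,i}u_{k,i-1}+(\rho R_{k,i}y_{k,i-1}-Q_{i-1})_+,\\
d_{k,i}&=\tau_i+\eta u'_{k,i},\\
Q_i&=Q_{i-1}+\Lambda(\tau_i-\tau_{i-1})+\eta\textstyle\sum_ku'_{k,i},\\
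y_i&=A_i^{\mathsf T}(y'_i+d_i),\qquad u_i=(1-\eta)A_i^{\mathsf T}u'_i.
\end{aligned}$$
Then $z_i=y_i+u_i$, and $Q_i$ is $\mathbb G_i$-measurable. Since $\Lambda(\tau_i-\tau_{i-1})\ge\tau_i$, we have $Q_i\ge Q_{i-1}+d_{k,i}$. Hence $y'_{k,i}+d_{k,i}\le Q_i$ and $0<y_{k,i}\le Q_i$.

For $j\ge0$ and $0\le y\le Q$, introduce the test functions
$$P_j(y,Q)=\frac{y}{B_j-y/Q},\qquad B_j=(1+b)(1+g)^j.$$
Using the reciprocal distance to a barrier is in the spirit of the Dubins–Savage inequality [16].

The function $P_j$ is nonincreasing in $j$ and $Q$, and it is at most $y/(B_j-1)$. As the perspective of a convex function, it is jointly convex and homogeneous, and hence subadditive. Therefore
$$P_j(y'_{k,i}+d_{k,i},Q_i)\le P_j(y'_{k,i}+d_{k,i},Q_{i-1}+d_{k,i})\le P_j(y'_{k,i},Q_{i-1})+\frac{d_{k,i}}{B_j-1}.\tag{22}$$

**Lemma 3 (One step below the barrier).** Let $0<y\le Q$ and $0\le\tau\le hQ/8$. Let $R\ge0$ satisfy $\mathbb ER=1$ and $\mathbb E(\sqrt R-1)^2\le h+4\tau/y$. Put $Y=\min\{\rho Ry,Q\}$ and $D=(\rho Ry-Q)_+$. Then
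$$\mathbb EP_j(Y,Q)\le P_{j+1}(y,Q)+\frac{64\tau}{B_j-1},\tag{23}$$
$$\mathbb E\big[D+4b^2P_0(Y,Q)\big]\le(4b^2+4h)P_1(y,Q)+9\tau.\tag{24}$$

*Proof.* By homogeneity, take $Q=1$. Write $x=\rho y<1$, $f_j(s)=s/(B_j-s)$, and $\chi=\mathbb E(\sqrt R-1)^2$. We have the identity
$$f_j(Y)=f_j(x)+f_j'(x)\Big[(Y-x)+\frac{(Y-x)^2}{B_j-Y}\Big].$$
Here $\mathbb E(Y-x)=-\mathbb ED$ and $(Y-x)^2\le4(\sqrt Y-\sqrt x)^2\le4x(\sqrt R-1)^2$. Also,
$$\frac{x(\sqrt R-1)^2}{1-x}-(xR-1)=\frac{(x\sqrt R-1)^2}{1-x}\ge0.$$
It follows that
$$\mathbb Ef_j(Y)+f_j'(x)\mathbb ED\le f_j(x)+f_j'(x)\frac{4x\chi}{B_j-1},\qquad\mathbb ED\le\frac{x\chi}{1-x}.$$

If $y\ge1/2$, then $\chi\le2h$. If $y<1/2$, then $x\chi\le hx+4\tau$, $f_j'(x)\le4$, and $1-x\ge1/2$. Furthermore, $8h/(B_j-1)\le g$, and convexity gives
$$f_j(x)+gxf_j'(x)\le f_j((1+g)x)=f_{j+1}(y).$$
In both cases we obtain
$$\mathbb Ef_j(Y)+f_j'(x)\mathbb ED\le f_{j+1}(y)+\frac{64\tau}{B_j-1},\qquad
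\mathbb ED\le\frac{2hx}{1-x}+8\tau.\tag{25}$$
This proves (23).

If $1-x\le b$, then $4b^2f_0'(x)\ge1$, and (24) follows by multiplying the first inequality of (25), with $j=0$, by $4b^2$. If $1-x>b$, then $B_0-x\le2(1-x)$, and the second inequality gives
$$\mathbb ED\le4hf_0(x)+8\tau\le4hf_1(y)+8\tau.$$
Adding $4b^2$ times (23) with $j=0$ gives (24), because $256b\le1$. ∎

### C. Two Coupled Recursions

Let $V_{k,i}=u'_{k,i}+4b^2P_0(y'_{k,i},Q_{i-1})$, and define
$$W_i=\langle V_i\rangle,\qquad U_i(j)=\big\langle(P_j(y_{k,i},Q_i))_k\big\rangle,$$
with $W_0=0$ and $U_{-1}(j)=0$. Lemma 3 applies conditionally at every step, by (21) and the inequalities $y_{k,i}\le z_{k,i}$ and $Q_i\ge\Lambda\tau_i$.

By convexity,
$$P_j(y_{k,i},Q_i)\le\sum_\ell a_{\ell k}(i)P_j(y'_{\ell,i}+d_{\ell,i},Q_i).$$
Each value of $P_j$ on the right is $\mathbb G_i$-measurable and at most $Q_i/(B_j-1)$. The first inequality of (9), followed by (22) and (23), gives
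$$U_i(j)\le U_{i-1}(j+1)+\frac{65\tau_i+\eta W_i+\varepsilon\,\mathbb EQ_i}{B_j-1}.\tag{26}$$

Next, since $4\eta b^2+4h\le bg$, inequality (24) gives
$$\mathbb E[V_{k,i+1}\mid\mathbb F_i]\le\big[u_{k,i}+4(1-\eta)b^2P_1(y_{k,i},Q_i)\big]+bgP_1(y_{k,i},Q_i)+9\tau_i.$$
By convexity and (22), the bracket is at most
$$(1-\eta)\sum_\ell a_{\ell k}(i)(V_{\ell,i}+4bd_{\ell,i})\le(1-\eta)(1+4b\eta)(A_i^{\mathsf T}V_i)_k+4b\tau_i.$$
Apply the second inequality of (9), and note that $(1-\eta)(1+\varepsilon N)=1-\eta/2$. This yields
$$W_{i+1}\le(1-\eta/4)W_i+bg\,U_i(1)+10\tau_i.\tag{27}$$
Both (26) and (27) also hold at $i=0$, because $u_0=0$ and $P_j(\tau_0,Q_0)\le\tau_0/(B_j-1)$.

### D. Closing the Recursions

Let $n=\lceil1/\varepsilon\rceil$. We first show that
$$S:=\sum_{j=1}^{n-1}\frac g{B_j-1}\le10L.\tag{28}$$
We may assume $n\ge2$. Put $q_j=1-1/B_j$, so that $q_j-q_{j-1}=g/B_j$. The $j$-th term of $S$ equals $(q_j-q_{j-1})/q_j$, which is at most $\min\{1,\log(q_j/q_{j-1})\}$. Hence $S\le1+\log(q_{n-1}/q_1)$.

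Now $q_{n-1}-q_1\le\min\{1,g/\varepsilon\}$ and $q_1\ge\max\{b,g\}/2$. Therefore
$$\frac{q_{n-1}}{q_1}\le1+\frac{2\min\{1,512\,\Gamma\}}{\max\{g,\varepsilon\}}\le4097\,L\,e^{L-1}.$$
Thus $S\le\log4097+\log L+L\le10L$.

We now prove by induction that
$$N\eta W_i\le g\Lambda\tau_i/2.\tag{29}$$
It holds at $i=0$. Suppose it holds up to time $i$. For every $m\le i$, the geometric growth of $\tau$ and the bounds $g\le\varepsilon N$ and $\varepsilon\Lambda\ge160$ give
$$\mathbb EQ_m\le\Lambda\tau_m+\sum_{m'\le m}N\eta W_{m'}\le2\Lambda\tau_m,\qquad
65\tau_m+\eta W_m+\varepsilon\,\mathbb EQ_m\le3\varepsilon\Lambda\tau_m.\tag{30}$$
Since $B_n-1\ge g/\varepsilon$, we also have $U_m(n)\le2\varepsilon\Lambda\tau_m/g$. Iterate (26) from $j=1$ until $j$ reaches $n$ or the time index reaches $-1$. By (28),
$$U_i(1)\le(3S+2)\frac{\varepsilon\Lambda\tau_i}g\le\frac{32L\varepsilon\Lambda\tau_i}g.$$
Consequently $Nbg\,U_i(1)\le g\Lambda\tau_i/16$. Also $10N\tau_i\le g\Lambda\tau_i/16$. Substitution into (27) gives
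$$N\eta W_{i+1}\le\Big(1-\frac\eta4\Big)\frac{g\Lambda\tau_i}2+\eta\,\frac{g\Lambda\tau_i}8=\frac{g\Lambda\tau_i}2,$$
which completes the induction.

### E. The Error Bound

By (30), $\langle y_i\rangle\le2\Lambda\tau_i$. By (9) and (30),
$$\langle y_i\rangle\le\rho\langle y_{i-1}\rangle+\tau_i+\eta W_i+\varepsilon\,\mathbb EQ_i\le\rho\langle y_{i-1}\rangle+3\varepsilon\Lambda\tau_i.$$
Since $1-\rho\ge g$, these two bounds give $\langle y_i\rangle\le3\Lambda\tau_i\min\{1,\varepsilon/g\}$. For the overflow, (9) and (29) give
$$\langle u_i\rangle\le W_i\le\Lambda\tau_i\Big(\frac g{2N}+\frac g{4\varepsilon N^2}\Big)\le\frac{\Lambda\tau_i}N\le\Lambda\tau_i\min\{1,\varepsilon/g\}.$$
It follows from (20) that
$$\mathrm{MSD}(i)\le4\Lambda\min\{1,\varepsilon/g\}\big(3\theta\sigma_v^2+E_0(1+g)^{-i}\big).$$
Finally, $\Lambda=2^{15}\Gamma/g^2+160N/g$, so $\Lambda\min\{1,\varepsilon/g\}\le2^{21}\Phi/\Delta^2$. This proves (15) and the stated rate. ∎

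## Appendix C: Proof of Theorem 2

Write $L,\Gamma$ for the values of (11) at $t$, and let $\gamma=1-t\ge e^{-2t}$. The letter $c$ denotes positive absolute constants. Fix
$$\pi_0=1-\exp(-e^{-8}/512),\qquad K=4/\pi_0,\qquad K'=4K^2e^{16K}.$$

### A. Isolated Agents

Take $A_i=I$ and $v_{k,i}=\pm(\alpha w_{k,i-1}^2+\sigma_v^2)^{1/2}$, with independent fair signs. Then
$$\mathrm{MSD}(i)=(\gamma^2+\alpha\mu^2)\,\mathrm{MSD}(i-1)+\mu^2\sigma_v^2.$$
For $\alpha=0$, the limit is at least $t\sigma_v^2/(2\lambda^2)$. For $\alpha t\ge2\lambda^2$, the MSD grows exponentially from any nonzero start. Since $\Phi(t)\le2\Gamma$, this proves the theorem when $\Gamma\le K't$.

Assume henceforth that $\Gamma>K't$. By (11), this forces $\varepsilon N>t$.

### B. The Combination Rule

The remaining examples use the following rule. Before iteration $i$, an agent attaining $X_{i-1}=\max_k|w_{k,i-1}|$ is the *leader*. Each agent tosses an independent coin with success probability $p=\varepsilon/2$. On success it copies the leader's intermediate estimate, and otherwise it keeps its own. The resulting dynamics resemble branching-selection systems driven by rare large jumps [17].

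Agent labels are assigned by an independent uniform permutation at time zero and play no other role. The leader's label is then uniform at every time. Hence all agents have the same MSD and the law of $A_i$ is constant. The mean of $A_i$ is $(1-p)I+p\mathbb 1\mathbb 1^{\mathsf T}/N$, and both (6) and (7) hold.

### C. Jumps at Many Scales

Put $G=Kt$ and
$$n_0=\Big\lceil\frac1{\min\{1,\varepsilon N\}}\Big\rceil,\qquad n_1=\Big\lfloor\frac4{\max\{\varepsilon,t\}}\Big\rfloor.$$
For $n_0\le n\le n_1$, let
$$p_n=\frac1{32\,\Gamma n^2},\qquad H_n=e^{4Gn}-1,\qquad\delta_n=\frac{p_nH_n}{1-p_n}.$$
Let $\zeta_n$ equal $H_n$ (a *jump*) with probability $p_n$, and $-\delta_n$ otherwise, so that $\mathbb E\zeta_n=0$. For $n$ outside this range, let $\zeta_n=0$. We have $\Gamma n_0\ge1$, $Gn_1\le4K$, and
$$\sum_np_n\le\frac1{16},\qquad\sum_{n=n_0}^{n_1}\frac1n\ge\log\frac{n_1+1}{n_0}\ge L-1+\log2\ge\frac L2.\tag{31}$$
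Using $e^x-1\le x+x^2e^x$ and $\Gamma>K't$, we get
$$p_nH_n\le\frac G{8\Gamma n}+\frac{G^2e^{16K}}{2\Gamma}\le\frac{\min\{G,1\}}4.$$
Thus $1-\delta_n\ge e^{-G/2}$. Together with $\gamma\ge e^{-G/2}$ and $H_n\le4Gne^{16K}$, this gives
$$\gamma(1-\delta_n)\ge e^{-G},\qquad\mathbb E\zeta_n^2\le C_1t^2/\Gamma,\qquad C_1=K^2e^{32K}.\tag{32}$$

*The network.* Fix $x^*\in(0,\infty]$ and start all agents at $\min\{1,x^*\}$. The $N-1$ agents other than the leader occupy numbered slots, and their coins belong to the slots. The age of a slot at time $i$ is $i-j$, where $j<i$ is the time of its last successful coin, or zero if there is none.

The leader receives no noise. An agent with value $w$ in a slot of age $n$ receives the noise $v=-\gamma\zeta_n\min\{w,x^*\}/\mu$, with a fresh copy of $\zeta_n$. Thus
$$\psi=\gamma\big(w+\zeta_n\min\{w,x^*\}\big),\qquad
\mathbb E[v^2\mid\mathbb F_{i-1}]\le\frac{C_1\lambda^2}\Gamma\min\{w,x^*\}^2.\tag{33}$$
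If some value exceeds the leader's after the combination step, an agent with the largest value exchanges places with the leader.

All values remain positive, and $X_i\ge\gamma X_{i-1}$. The sequences of coins and jumps are independent across slots.

*Covered times.* We use a covering by random intervals, as in [18]. Call time $i$ *covered* if some slot has its last success up to time $i$ at a time $j=i-m\ge1$, has its first jump after $j$ at time $j+n$, and satisfies $n\le m<2n$.

For a single slot, these events are disjoint for different pairs $(m,n)$. Also $(1-p)^m\ge e^{-\varepsilon m}\ge e^{-8}$ for $m<2n_1$. By (31), a given slot covers a time $i>2n_1$ with probability at least
$$\sum_{n=n_0}^{n_1}n\cdot p\,e^{-8}\cdot\frac{p_n}2\ge\frac{e^{-8}\varepsilon L}{256\,\Gamma}=\frac{e^{-8}}{256N}.$$
There are at least $N/2$ independent slots, so $i$ is covered with probability at least $\pi_0$.

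*Growth at covered times.* Define $T_0=X_0$ and
$$T_i=\min\{x^*,\,e^GT_{i-1},\,X_i\}.$$
Then $\gamma T_{i-1}\le T_i\le e^GT_{i-1}$.

Suppose that $i$ is covered, with $j,m,n$ as above. The slot holds the value $\gamma X_{j-1}\ge\gamma T_{j-1}$ at time $j$, and its occupant cannot overtake the leader before jumping. By (32), its value at time $j+n-1$ is at least $e^{-Gn}T_{j-1}$. This number is also at most $x^*$, so (33) gives $X_{j+n}\ge\gamma e^{3Gn}T_{j-1}$. Since $m+1\le2n$,
$$X_i\ge\gamma^{m-n+1}e^{3Gn}T_{j-1}\ge e^{2Gn}T_{j-1}\ge e^GT_{i-1}.$$
At a covered time, therefore, either $T_i=x^*$ or $T_i=e^GT_{i-1}$. Since $2t=G\pi_0/2$, we conclude that for $i>2n_1$,
$$\mathbb E\log\frac{T_i}{T_{i-1}}\ge G\Big(\frac{\pi_0}2-\mathbb P(T_i=x^*)\Big).\tag{34}$$

*Part (b).* For $C'$ large enough, the hypothesis gives $\alpha\ge C_1\lambda^2/\Gamma$. Take $x^*=\infty$. By (33), condition (3) holds with $\sigma_v=0$. By (34), $\mathbb E\log X_i$ grows at least linearly. Jensen's inequality shows that $\mathrm{MSD}(i)\ge\mathbb EX_i^2/N$ grows exponentially.

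*Part (a).* We may assume $\sigma_v>0$. Take $(x^*)^2=\Gamma\sigma_v^2/(C_1\lambda^2)$, so that (3) holds with $\alpha=0$. Since $T_i\le x^*$, summing (34) shows that the time averages of $\mathbb P(X_i\ge x^*)$ have lower limit at least $\pi_0/2$. The combination rule and the zero mean of the noise give
$$\mathrm{MSD}(i)\ge\gamma^2(1-p)\,\mathrm{MSD}(i-1)+\gamma^2p\,\mathbb EX_{i-1}^2.$$
If the MSD is unbounded, part (a) is proved. Otherwise, averaging over time yields
$$\limsup_{i\to\infty}\mathrm{MSD}(i)\ge\frac{p/4}{p+2t}\cdot\frac{\pi_0}2(x^*)^2\ge c\,\Gamma\min\Big\{1,\frac\varepsilon t\Big\}\frac{\sigma_v^2}{\lambda^2}.\tag{35}$$
For $t\le\varepsilon$, this also dominates the term $\varepsilon N$ of $\Phi(t)$. It remains to obtain that term when $t>\varepsilon$.

### D. Jumps at One Scale

Let $t>\varepsilon$. Start at zero, and let the variables $\mu v_{k,i}$ be independent. Each equals $\pm H$ with probability $\delta/2$ for each sign, and zero otherwise, where $H=\mu\sigma_v/\sqrt\delta$. Then $X_i\le H/t$ at all times.

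Let $n=\lceil1/t\rceil\le3/(2t)$ and choose $n'$ with $\gamma^{n'}\le t/2$. Take $\delta$ so small that $(1-\delta)^{N(n+n'+1)}\ge1/2$.

Fix $k$ and $i>n+n'$. For each agent $\ell$ and each $1\le m\le n$, consider the event that:

- the only nonzero noise during times $i-n-n',\dots,i$ occurs at agent $\ell$ at time $i-m$;
- the coin of agent $\ell$ fails at that time;
- agent $k$ has a successful coin during the last $m$ iterations.

These events are disjoint. Since $pm\le3/4$, each has probability at least $\frac\delta2\cdot\frac12\cdot\frac{pm}2$. On each of them, $X_{i-m-1}\le H/2$, so $X_{i-m}\ge H/2$ and $|w_{k,i}|\ge\gamma^mH/2\ge e^{-3}H/2$. Therefore
$$\mathbb Ew_{k,i}^2\ge cN\delta H^2pn^2\ge c\,\varepsilon N\sigma_v^2/\lambda^2.$$
The best of this example, (35), and the isolated network proves part (a). ∎

## Appendix D: Proof of Theorem 3

The factor $\sqrt{N-1}$ below is the classical one in bounds on the expected maximum of dependent variables [19].

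Let $Z_i=\max_k\|\tilde w_{k,i}\|^2$ and $\gamma=1-t$, and condition on $\mathbb F_{i-1}$. Then $\tilde\psi_{k,i}=m_k+\zeta_k$, where $m_k$ is deterministic and
$$\|m_k\|\le r:=\gamma\sqrt{Z_{i-1}},\qquad\mathbb E\zeta_k=0,\qquad
\mathbb E\|\zeta_k\|^2\le s^2:=\mu^2(\alpha Z_{i-1}+\sigma_v^2).$$
Partition the sample space into events $\mathcal E_k$ on which agent $k$ maximizes $\|\tilde\psi_{k,i}\|$. Put $p_k=\mathbb P(\mathcal E_k)$, $a_k=\|\mathbb E[\zeta_k1_{\mathcal E_k}]\|$, and $a=\sum_ka_k$.

Since $\zeta_k$ has zero mean, the Cauchy–Schwarz inequality gives
$$a_k\le s\sqrt{p_k(1-p_k)},\qquad a_k^2\le(1-p_k)\,\mathbb E[\|\zeta_k\|^21_{\mathcal E_k^c}].$$
A second application, with $\sum_k(1-p_k)=N-1$, gives $a^2\le(N-1)s^2$ and $\sum_k\mathbb E[\|\zeta_k\|^21_{\mathcal E_k^c}]\ge a^2/(N-1)$. Hence
$$\mathbb E[Z_i\mid\mathbb F_{i-1}]\le r^2+2ra+Ns^2-\frac{a^2}{N-1}.$$
Use $2ra\le(t/\gamma)r^2+(\gamma/t)a^2$ and $\gamma/t\ge1\ge1/(N-1)$ to obtain
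$$\mathbb E[Z_i\mid\mathbb F_{i-1}]\le\frac{r^2}\gamma+\frac{(N-1)s^2}t=\gamma Z_{i-1}+\frac{(N-1)t}{\lambda^2}(\alpha Z_{i-1}+\sigma_v^2).$$
Iterating proves (19).

For the converse, take the costs $\lambda w^2/2$ and start at zero. Suppose that all agents hold the value $x$, and let $\varsigma=(\alpha x^2+\sigma_v^2)^{1/2}$. Draw one agent uniformly at random. Give it the noise $-\varsigma\sqrt{N-1}$, and give every other agent the noise $\varsigma/\sqrt{N-1}$. These noises satisfy (3). Let all agents copy the drawn agent. Their common value then obeys
$$x_i=\gamma x_{i-1}+\mu\sqrt{(N-1)(\alpha x_{i-1}^2+\sigma_v^2)}.$$
This map is increasing on $[0,\infty)$. If $(N-1)\alpha<\lambda^2$, then $x_i$ converges to its unique fixed point, whose square is the right-hand side of (19). Otherwise, for $\sigma_v>0$, there is no fixed point and $x_i\to\infty$. ∎

## References

[1] X. Zhao and A. H. Sayed, "Asynchronous adaptation and learning over networks—Part I: Modeling and stability analysis," arXiv:1312.5434.

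[2] A. H. Sayed and X. Zhao, "Asynchronous adaptive networks," arXiv:1511.09180.

[3] E. Rizk, K. Yuan, and A. H. Sayed, "Asynchronous diffusion learning with agent subsampling and local updates," arXiv:2402.05529.

[4] E. Rizk, K. Yuan, and A. H. Sayed, "Diffusion learning with partial agent participation and local updates," arXiv:2505.11307.

[5] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," arXiv:2003.10422.

[6] L. Versini, P. Mangold, and A. Dieuleveut, "Tight analysis of decentralized SGD: A Markov chain perspective," arXiv:2601.07021.

[7] Y. Takezawa, A. Koloskova, and S. U. Stich, "Improved convergence analysis of topology dependence in decentralized SGD," arXiv:2606.09154.

[8] N. Takahashi, I. Yamada, and A. H. Sayed, "Diffusion least-mean squares with adaptive combiners: Formulation and performance analysis," *IEEE Trans. Signal Process.*, vol. 58, 2010.

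[9] S.-Y. Tu and A. H. Sayed, "Mobile adaptive networks," *IEEE J. Sel. Topics Signal Process.*, vol. 5, 2011.

[10] I. Lobel, A. Ozdaglar, and D. Feijer, "Distributed multi-agent optimization with state-dependent communication," arXiv:1004.0969.

[11] G. Morral, P. Bianchi, and G. Fort, "Success and failure of adaptation-diffusion algorithms for consensus in multi-agent networks," arXiv:1410.6956.

[12] A. S. Mathkar and V. S. Borkar, "Nonlinear gossip," *SIAM J. Control Optim.*, vol. 54, 2016.

[13] S. P. Karimireddy, L. He, and M. Jaggi, "Learning from history for Byzantine robust optimization," in *Proc. ICML*, 2021.

[14] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, and G. Rizk, "Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity," arXiv:2309.13591.

[15] B. Ruan, X. Wang, and Y.-F. Liu, "Byzantine-robust distributed SGD: A unified analysis and tight error bounds," arXiv:2604.10179.

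[16] L. E. Dubins and L. J. Savage, "A Tchebycheff-like inequality for stochastic processes," *Proc. Nat. Acad. Sci. USA*, vol. 53, 1965.

[17] J. Bérard and P. Maillard, "The limiting process of $N$-particle branching random walk with polynomial tails," arXiv:1311.1488.

[18] L. A. Shepp, "Covering the line with random intervals," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 23, 1972.

[19] B. C. Arnold and R. A. Groeneveld, "Bounds on expectations of linear systematic statistics based on dependent samples," *Ann. Statist.*, vol. 7, 1979.
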